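# Adaptivity in parameterized elliptical models beyond finite Fisher information: exact parametric and semiparametric bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fortunati, Delmas and Ollila characterized the parameterizations of an elliptical model for which an unknown density generator causes no loss of efficiency. Their criterion needs a smooth generator with finite Fisher information, which excludes, for instance, the multivariate Laplace and Epanechnikov laws. We drop smoothness and let the information at resolution $\delta$ be any regularly varying function of $\log(1/\delta)$, with index $a\ge0$. The parametric bound is then given by the information at resolution $n^{-1/2}$. Without knowing the generator, one can use the information at resolution $n^{-b}$, the Hellinger rate at which the generator can be learned. For $b=1/2$ or $a=0$, this yields the exact semiparametric bound and a necessary and sufficient condition for adaptivity. The condition contains the earlier criterion and corrects its set of exceptional generators. For each $b\in[1/3,1/2)$ and $a>0$, we construct a class of generators on which no parameterization is adaptive, and those satisfying the criterion lose exactly the factor $(2b)^{-a}$. The worst possible factor is $(3/2)^a$.

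**Index Terms.** Elliptically symmetric distributions, semiparametric efficiency, adaptivity, infinite Fisher information, nuisance parameters, Hellinger distance.

## I. Introduction

A semiparametric model is *adaptive* when its finite-dimensional parameter can be estimated as accurately as if its infinite-dimensional component were known. Elliptical distributions are a basic example. Their location and shape can be estimated adaptively with respect to the density generator $g$ [2], provided that the scale is handled properly [3], [4].

In applications, the location $\boldsymbol\mu(\boldsymbol\theta)$ and the covariance $\boldsymbol\Sigma(\boldsymbol\theta)$ often depend on a vector $\boldsymbol\theta=(\boldsymbol\gamma^T,\boldsymbol\xi^T)^T$, in which only $\boldsymbol\gamma$ is of interest. Fortunati, Delmas and Ollila [1] compare two scenarios:

- **E1.** *The generator is known, and $\boldsymbol\xi$ is the only nuisance.*
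- **E2.** *Both $\boldsymbol\xi$ and the generator are unknown.*

Their main result [1, Prop. VI.1] states that the two scenarios have the same efficient information if

$$\big(\mathbf J_{\boldsymbol\gamma}^T[\mathrm{vec}\,\boldsymbol\Sigma]-\mathbf I_{\boldsymbol\gamma\boldsymbol\xi}\mathbf I_{\boldsymbol\xi}^{-1}\mathbf J_{\boldsymbol\xi}^T[\mathrm{vec}\,\boldsymbol\Sigma]\big)\mathrm{vec}(\boldsymbol\Sigma^{-1})=\mathbf 0,\tag{1}$$

and that (1) is necessary unless $g$ is Gaussian. Here $\mathbf J$ denotes a Jacobian, and $\mathbf I_{\boldsymbol\gamma\boldsymbol\xi}$, $\mathbf I_{\boldsymbol\xi}$ are blocks of the Fisher information matrix (FIM). When the FIM is infinite, (1) cannot even be written down. This raises the question: *does adaptivity survive when the information diverges, and if not, how much is lost?*

We answer it for logarithmic divergence, assuming neither differentiability nor positivity of $g$. Roughly speaking, if the information at resolution $\delta$ grows like $\log^a(1/\delta)$, the results are as follows.

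1. We find the exact bound in E1, a lower bound in E2, and an estimator whose efficiency depends only on how fast $g$ can be learned (Proposition IV.1). It attains the E2 bound at every generator with $a=0$. It comes arbitrarily close on every class that can be learned at rate $n^{-1/2+o(1)}$.
2. We derive the condition under which the two bounds agree (Proposition V.1). It reduces to (1) for finite information and takes a different form at the Laplace law.
3. For classes learnable at rate $n^{-b}$, an additional factor of at most $(2b)^{-a}$ appears, and this factor is sharp (Proposition VI.1). One can always take $b=1/3$.

For finite information, the elliptical semiparametric bound is also known in econometrics, as is the exceptional role of the Kotz laws [5], [6]. Earlier work on infinite information is mostly univariate. The rate $\sqrt{n\log n}$ for a known, almost smooth density is classical [7]. Stone's estimator [8] has error $o_P(n^{-1/2})$, with no finer description. Gupta, Lee and Price [9] attain the information of a symmetric density smoothed at a radius of order at least $n^{-1/13}$.

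Castillo and Cator [10] showed that an unknown irregular signal in white noise can slow the rate of shift estimation. Compton and Valiant [11] and Wang and Gao [12] obtain adaptive rates under log-concavity, up to logarithmic and constant factors respectively. The impossibility result in [11] uses distributions that change with $n$ and, as noted in [13], does not address a fixed unknown density. To our knowledge, none of these works determines the efficiency constants in the range studied here. Our lower bound in Sect. VI holds at a fixed generator.

Several ingredients are borrowed. A one-step estimator with added noise and a clipped score appears in [9], building on [8]. That Hellinger closeness controls the scores of Gaussian convolutions is an idea of Jiang and Zhang [14]. The bandwidth is selected by score matching [15].

Sect. II defines the bounds, and Sect. III gives two regularization lemmas. Sects. IV–VI contain the three results, and Sect. VII concludes. Technical proofs are in the Appendix.

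*Notation.* We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L_2$ norm and inner product, and $H(p,f)=\|\sqrt p-\sqrt f\|$. Recall that $H^2$ is jointly convex and does not increase under Markov kernels. The total variation distance between $n$-fold products is at most $\sqrt nH$.

For small $x$, the notation $X\le x^{c-}$ means that $X\le C_\eta x^{c-\eta}$ for every $\eta>0$. Likewise, $X\le n^{c+}$ means that $X\le C_\eta n^{c+\eta}$. For random $X$, such bounds hold with probability tending to one.

## II. Information matrices at finite resolution

### A. The model

We observe $n$ independent copies of $\mathbf x=\boldsymbol\mu(\boldsymbol\theta)+\boldsymbol\Sigma(\boldsymbol\theta)^{1/2}\mathbf y\in\mathbb R^m$, with $m\ge2$. The vector $\mathbf y$ has the *standardized density* $p(\mathbf y)=g(|\mathbf y|^2)$. As in [1], $Q=|\mathbf y|^2$ has mean $m$ and finite variance $\sigma_Q^2$.

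The parameter ranges over a closed ball $\Theta\subset\mathbb R^d$, and its true value is interior. The map $\boldsymbol\theta\mapsto(\boldsymbol\mu,\boldsymbol\Sigma)$ is $C^2$ and one-to-one, its Jacobian has full column rank, and $\boldsymbol\Sigma\succ\mathbf 0$.

For $\mathbf v=(\mathbf t,\mathbf M)$ with $\mathbf M$ symmetric, let $p^{\mathbf v}$ be the density of $T_{\mathbf v}\mathbf y=\mathbf t+e^{\mathbf M}\mathbf y$. Write $\mathbf M=\tau\mathbf I_m+\sum_iv_i\mathbf E_i$, where the $\mathbf E_i$ form a basis of the traceless symmetric matrices, orthonormal for $2\,\mathrm{tr}(\mathbf E\mathbf E')$. Thus $\mathbf v$ has location coordinates, shape coordinates and a scale coordinate $\tau$.

Suppose for the moment that $p$ is positive and smooth. Put $\rho=|\mathbf y|$ and $\mathbf u=\mathbf y/\rho$, and let $p'$ be the radial derivative. At $\mathbf v=\mathbf 0$, the score of coordinate $i$ is $\psi_i(\rho)Y_i(\mathbf u)$, with the following factors.

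| Coordinate | $\psi_i$ | $Y_i$ | Information |
|---|---|---|---|
| location | $-p'/p$ | $u_i$ | $\beta[p]=E\{(p'/p)^2\}/m$ |
| shape | $-\rho p'/p$ | $\mathbf u^T\mathbf E_i\mathbf u$ | $\alpha[p]=E\{(\rho p'/p)^2\}/(m(m+2))$ |
| scale | $-\rho p'/p-m$ | $1$ | $\iota[p]=m(m+2)\alpha[p]-m^2$ |

The $Y_i$ are orthogonal spherical harmonics bounded by one. The functionals $\alpha$ and $\beta$ are those of [1].

### B. Generators and bounds

For an arbitrary generator, we replace derivatives by differences:

$$\beta(\delta)=\frac{4H^2(p,p^{(\delta\mathbf e_1,\mathbf 0)})}{\delta^2},\qquad \iota(\delta)=\frac{4H^2(p,p^{(\mathbf 0,\delta\mathbf I_m)})}{\delta^2},\qquad \alpha(\delta)=\frac{\iota(\delta)+m^2}{m(m+2)}.$$

Translations and dilations act unitarily on $\sqrt p$. By the spectral theorem, these functions have limits $\beta(0),\iota(0),\alpha(0)\in(0,\infty]$. Finite limits equal the usual Fisher functionals.

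**Assumption A.** The functions $x\mapsto\alpha(e^{-x})$ and $x\mapsto\beta(e^{-x})$ are regularly varying at infinity. That is, for some $a_\alpha,a_\beta\ge0$ and every $c>0$,

$$\alpha(\delta^c)/\alpha(\delta)\to c^{a_\alpha},\qquad \beta(\delta^c)/\beta(\delta)\to c^{a_\beta}\qquad(\delta\to0).$$

Let $\mathcal A$ be the set of such generators, and put $a=\max(a_\alpha,a_\beta)$. The function $\iota$ has the same index as $\alpha$. Every generator allowed in [1, Prop. VI.1] belongs to $\mathcal A$, with $a=0$. So do the following two, with $a=1$ (Appendix A.4).

- The multivariate Laplace law with $m\ge3$ has $\alpha(0)<\infty$ and $\beta(\delta)\sim C\log(1/\delta)$.
- The Epanechnikov law $g(q)\propto(m+4-q)_+$ has both $\alpha(\delta)$ and $\beta(\delta)$ asymptotic to positive multiples of $\log(1/\delta)$.

Let $\mathbf P_i=\boldsymbol\Sigma^{-1/2}(\partial\boldsymbol\Sigma/\partial\theta_i)\boldsymbol\Sigma^{-1/2}$, and let $\mathbf P_i^\circ$ be its traceless part. Define

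$$\mathbf L=\mathbf J[\boldsymbol\mu]^T\boldsymbol\Sigma^{-1}\mathbf J[\boldsymbol\mu],\qquad [\mathbf S]_{ij}=\tfrac12\mathrm{tr}(\mathbf P_i^\circ\mathbf P_j^\circ),\qquad c_i=\frac{\mathrm{tr}\,\mathbf P_i}{2m}.$$

The rank assumption gives $\mathbf L+\mathbf S+\mathbf c\mathbf c^T\succ\mathbf 0$. With $\bar\iota=4m^2/\sigma_Q^2$, put

$$\mathbf I(\delta)=\beta(\delta)\mathbf L+\alpha(\delta)\mathbf S+\iota(\delta)\mathbf c\mathbf c^T,\qquad \bar{\mathbf I}(\delta)=\beta(\delta)\mathbf L+\alpha(\delta)\mathbf S+\bar\iota\,\mathbf c\mathbf c^T.\tag{2}$$

For finite information, $\mathbf I(0)$ and $\bar{\mathbf I}(0)$ are the parametric and semiparametric FIMs of [1]. In general, the eigenvalues of the matrices (2) lie between a positive constant and $\delta^{0-}$.

Fix $\boldsymbol\ell\ne\mathbf 0$ with zero $\boldsymbol\xi$-block, so that $\boldsymbol\ell^T\boldsymbol\theta$ is a linear function of $\boldsymbol\gamma$. We set

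$$\mathrm{CRB}_n=\boldsymbol\ell^T\mathbf I(n^{-1/2})^{-1}\boldsymbol\ell,\qquad \mathrm{SCRB}_n(b)=\boldsymbol\ell^T\bar{\mathbf I}(n^{-b})^{-1}\boldsymbol\ell.$$

### C. Local risks and learnable classes

To exclude superefficiency, we evaluate estimators along local sequences. Let $\phi=\phi_0-E\{\phi_0(Q)\}$ with $\phi_0\in C_c^\infty(0,\infty)$. For small $\zeta$, the density $p\,(1+\zeta\phi(Q))$ has second moment

$$m+\zeta E\{Q\phi\}=:me^{2\tau(\zeta)}.$$

Dilating it by $e^{-\tau(\zeta)}$ gives a standardized density, whose generator we call $g_\zeta$.

A *local sequence* at $(\boldsymbol\theta,g)$ has $\boldsymbol\theta_n=\boldsymbol\theta+O(n^{-1/2})$. In E1 it has $g_n=g$. In E2 it has $g_n=g_{\zeta_n}$, with $\phi$ fixed and $\zeta_n=O(n^{-1/2})$. For a possibly randomized estimator and a positive sequence $V_n$, define

$$\mathcal R_j(\hat{\boldsymbol\theta};V_n)=\sup\ \limsup_{n}E_{\boldsymbol\theta_n,g_n}\min\Big\{B,\ \frac{n\,[\boldsymbol\ell^T(\hat{\boldsymbol\theta}-\boldsymbol\theta_n)]^2}{V_n}\Big\},\qquad j=1,2.$$

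The supremum is over $B<\infty$ and over the local sequences of scenario E$j$.

Let $\hat p$ be an estimator taking values in the spherical densities. It has *rate $b$* at $(\boldsymbol\theta,g)$ if $H(\hat p,p)\le n^{-b+}$ there. A class $\mathcal F\subset\mathcal A$ is *$b$-learnable* if one estimator has rate $b$ at every $(\boldsymbol\theta,g)$ with $g\in\mathcal F$.

**Lemma II.1.**

(a) *The whole class $\mathcal A$ is $1/3$-learnable.*

(b) *Suppose that the standardized densities of $\mathcal F\subset\mathcal A$ are covered by $N(\epsilon)$ Hellinger balls of radius $\epsilon$, where $\log N(\epsilon)\le\epsilon^{-\Delta-}$. Then $\mathcal F$ is $1/(2+\Delta)$-learnable.*

(c) *Given countably many classes, each learnable at its own rate, a single estimator achieves all these rates.*

In particular, take any countable union of compact finite-dimensional families that are Hölder continuous in $H$. Its members in $\mathcal A$ form a $1/2$-learnable class.

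## III. Regularization of the generator

Let $Z\sim N(0,1)$ and $\mathbf Z\sim N(\mathbf 0,\mathbf I_m)$ be independent of each other and of $\mathbf y\sim p$. For $0<h\le1$, let $p_h$ be the density of

$$e^{hZ}(\mathbf y+h\mathbf Z).$$

The additive noise regularizes translations, including at the center. The multiplicative noise regularizes linear maps, including in the tails. Put $s_h^{\mathbf v}=\sqrt{(p_h)^{\mathbf v}}$ and $s_h=s_h^{\mathbf 0}$. Let $\dot s_h=(\partial_is_h)_i$ be the derivative in $\mathbf v$ at zero.

**Lemma III.1.** *Let $p$ and $\hat p$ be arbitrary spherical densities. The following hold with constants that do not depend on them.*

(a) *The density $p_h$ is positive, smooth and spherical, and $\mathbf v\mapsto s_h^{\mathbf v}$ is smooth into $L_2$. The radial score factors $\psi_i$ of $p_h$ have $L_k(p_h)$ norm at most $C_k/h$, for every $k$.*

(b) $\|\dot{\hat s}_h-\dot s_h\|\le H(\hat p,p)^{1-}/h$.

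**Lemma III.2.** *Let $g\in\mathcal A$ and $|\mathbf v|\le1$.*

(a) $H(p^{\mathbf v},p)\le|\mathbf v|^{1-}$, $\ H(p_h,p)\le h^{1-}$ *and* $H((p^{\mathbf v})_h,(p_h)^{\mathbf v})\le(h|\mathbf v|)^{1-}$.

(b) $\|\dot s_h\|\le h^{0-}$. *If $|\mathbf v|\le h/2$, then* $\|s_h^{\mathbf v}-s_h-\dot s_h\mathbf v\|\le|\mathbf v|^2h^{-1-}$.

(c) *As $h\to0$,* $\ \alpha[p_h]\sim\alpha(h)$, $\ \beta[p_h]\sim\beta(h)$ *and* $\iota[p_h]\sim\iota(h)$.

*Parts (a) and (b) also hold for $g_\zeta$, uniformly in small $\zeta$. The standardized densities of $g_\zeta$ and $g$ are at Hellinger distance at most $|\zeta|^{1-}$.*

Lemma III.1(b) explains the role of learning. A Hellinger error $n^{-b}$ leaves the score intact at every resolution polynomially coarser than $n^{-b}$.

## IV. Parametric and semiparametric bounds

**Proposition IV.1.** *The following hold at every $(\boldsymbol\theta,g)$ with $g\in\mathcal A$.*

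1. $\inf_{\hat{\boldsymbol\theta}}\mathcal R_1(\hat{\boldsymbol\theta};\mathrm{CRB}_n)=1$.
2. *Every estimator satisfies* $\mathcal R_2(\hat{\boldsymbol\theta};\mathrm{SCRB}_n(1/2))\ge1$.
3. *From any density estimator $\hat p$ and any $\epsilon>0$, one can construct an estimator $\hat{\boldsymbol\theta}$, not depending on $\boldsymbol\theta$, $g$, $b$ or $\boldsymbol\ell$, such that*
$$\mathcal R_2(\hat{\boldsymbol\theta};\mathrm{SCRB}_n(b))\le(1+\epsilon)^a$$
*whenever $\hat p$ has rate $b\in[1/3,1/2]$ at $(\boldsymbol\theta,g)$.*

Assumption A gives

$$\mathrm{SCRB}_n(b)\le(1+o(1))\,(2b)^{-a}\,\mathrm{SCRB}_n(1/2).\tag{3}$$

Hence $\mathrm{SCRB}_n(1/2)$ is the exact semiparametric bound on every $1/2$-learnable class, and on the class of all generators with $a=0$. By Lemma II.1(c), a single estimator serves both classes. Elsewhere in $\mathcal A$, it loses at most the factor $(3(1+\epsilon)/2)^a$.

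### A. Proof of the lower bounds

Let $\mathbf J_n$ be the matrix in (2) that defines the bound $V_n=\boldsymbol\ell^T\mathbf J_n^{-1}\boldsymbol\ell$ under consideration. Consider the path

$$\boldsymbol\theta_z=\boldsymbol\theta+z\mathbf d_n,\qquad \mathbf d_n=\mathbf J_n^{-1}\boldsymbol\ell/\sqrt{nV_n},\qquad |z|\le R.\tag{4}$$

Then $n\mathbf d_n^T\mathbf J_n\mathbf d_n=1$ and $|\mathbf d_n|=O(n^{-1/2})$. The normalized loss is the squared error in $z$. Along the path, $\mathbf L$, $\mathbf S$ and $\mathbf c$ change by $O(n^{-1/2})$, which is negligible by the eigenvalue bounds following (2).

Give $z$ the prior density $R^{-1}\cos^2(\pi z/2R)$. If the data have a density that is $C^1$ in $z$, with information at most $\mathcal I$, the van Trees inequality [16] bounds the Bayes squared error below by $(\mathcal I+\pi^2/R^2)^{-1}$.

After an estimator is projected onto $[-R,R]$, its loss is at most the original loss truncated at $B=4R^2$. Since this loss is bounded, the inequality persists, up to $o(1)$, for laws uniformly within $o(1)$ in total variation. It therefore suffices to find such approximating laws with $\limsup\mathcal I$ arbitrarily close to one, and then to let $R\to\infty$.

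*Scenario E1.* Replace $p$ by $p_h$, with $h=n^{-1/2-\kappa}$. By Lemma III.2(a), the sample law changes by $o(1)$. By Lemma III.2(c), $\limsup\mathcal I\le(1+2\kappa)^a$. Let $\kappa\to0$.

*Scenario E2.* Pair $\boldsymbol\theta_z$ with $g_{\zeta(z)}$, where

$$\tau(\zeta(z))=\frac1{2m}\log\frac{\det\boldsymbol\Sigma(\boldsymbol\theta_z)}{\det\boldsymbol\Sigma(\boldsymbol\theta)}.\tag{5}$$

Provided $E\{Q\phi\}\neq0$, this gives $\zeta(z)=O(n^{-1/2})$ and

$$\zeta'(z)=2m\,\mathbf c^T\mathbf d_n/E\{Q\phi\}+o(n^{-1/2}).$$

The observation is now the image of a vector with density $p(1+\zeta\phi)$ under an affine map of constant determinant.

Replace $p$ by $p_h$ as before, recentering $\phi$ under $p_h$. This again costs $o(1)$ in total variation. The score splits into a location–shape part and an orthogonal radial part. The tilt changes the location and shape scores by $O(|\zeta|)$, uniformly. Hence

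$$\mathcal I=n\,\mathbf d_n^T\Big(\beta[p_h]\mathbf L+\alpha[p_h]\mathbf S+\frac{4m^2E\{\phi^2\}}{E\{Q\phi\}^2}\mathbf c\mathbf c^T\Big)\mathbf d_n+o(1).\tag{6}$$

As $\phi\to Q-m$ in mean square, the last coefficient tends to $\bar\iota$. Letting also $\kappa\to0$ proves part 2. ∎

### B. The estimator

Fix $0<\kappa<1/50$. Put $n_1=\lfloor n^{1-\kappa}\rfloor$ and $\delta_n=n^{-1/2+2\kappa}$. The candidate bandwidths are $h=n^{-l\kappa}$, for integers $l\ge1$ with $l\kappa\le1/2-6\kappa$. Split the sample into blocks of sizes $n_1$, $n_1$ and $n-2n_1$. Let $\mathbb E_2$ and $\mathbb E_3$ denote averages over the last two blocks.

**S1.** From the first block, compute the sample mean $\tilde{\boldsymbol\mu}$, the sample covariance $\tilde{\boldsymbol\Sigma}$ and $\hat p$. For each remaining observation, draw fresh noise and form

$$\tilde{\mathbf y}=\tilde{\boldsymbol\Sigma}^{-1/2}(\mathbf x-\tilde{\boldsymbol\mu}),\qquad \mathbf w_h=e^{hZ}(\tilde{\mathbf y}+h\mathbf Z).$$

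**S2.** For each location or shape coordinate $i$ and each $h$, clip the radial score factor of $\hat p_h$ at $\pm K$, where $K=n^\kappa/h$. Multiply it by $Y_i$ to obtain a function $\Psi$. Compute

$$\hat D=\delta_n^{-1}\mathbb E_2\Psi(T_{\delta_n\mathbf e_i}\mathbf w_h),\qquad \hat U=\mathbb E_2\Psi(\mathbf w_h)^2.$$

Keep the $h$ that maximizes $2\hat D-\hat U$. Set $\hat v_i=\mathbb E_3\Psi(\mathbf w_h)/\hat D$, with weight $\hat\lambda_i=\hat D^2/\hat U$.

**S3.** Estimate the scale coordinate by $(\mathbb E_3|\tilde{\mathbf y}|^2-m)/(2m)$, with weight $4m^2/\mathbb E_2(|\tilde{\mathbf y}|^2-m)^2$.

**S4.** Let $\hat{\boldsymbol\theta}$ minimize $\sum_i\hat\lambda_i(\hat v_i-v_i(\boldsymbol\theta'))^2$ over $\boldsymbol\theta'\in\Theta$, where

$$\mathbf v(\boldsymbol\theta')=\Big(\tilde{\boldsymbol\Sigma}^{-1/2}(\boldsymbol\mu(\boldsymbol\theta')-\tilde{\boldsymbol\mu}),\ \tfrac12\log\big(\tilde{\boldsymbol\Sigma}^{-1/2}\boldsymbol\Sigma(\boldsymbol\theta')\tilde{\boldsymbol\Sigma}^{-1/2}\big)\Big).$$

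If a step is undefined, return the center of $\Theta$.

### C. Proof of the upper bounds

*Step 1: the first block.* Work along a local sequence. By Lemma III.2, the law of one observation is within Hellinger distance $n^{-1/2+}$ of its law at $(\boldsymbol\theta,g)$. The two laws of the first block therefore merge in total variation.

From now on, let $p$ be the standardized density of $g_n$. Given the first block, $\tilde{\mathbf y}$ has density $p^{\mathbf v_n}$, where $\mathbf v_n=\mathbf v(\boldsymbol\theta_n)$. Moreover,

$$|\mathbf v_n|\le n^{-1/2+\kappa/2+},\qquad H(\hat p,p)\le n^{-b+\kappa/2+}.\tag{7}$$

*Step 2: an expansion valid for every candidate.* Fix $i$ and $h$, and write $s=s_h$. Put

$$D=2\langle\Psi s,\partial_is\rangle,\qquad U=\|\Psi s\|^2,\qquad \lambda(h)=4\|\partial_is\|^2\le n^{0+}.$$

Orthogonality of the harmonics gives $\int\Psi s^2=0$ and $2\langle\Psi s,\dot s\mathbf v\rangle=Dv_i$.

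Let $f$ be the density of $\mathbf w_h$ or of $T_{\delta_n\mathbf e_i}\mathbf w_h$. Correspondingly, let $\mathbf v$ be $\mathbf v_n$ or $\mathbf v_n+\delta_n\mathbf e_i$. On spherical densities, composing the two affine maps adds their coordinates up to $O(\delta_n^2)$. Since $n^{-1/2+6\kappa}\le h\le n^{-\kappa}$, Lemma III.2(a),(b) gives

$$\sqrt f=s+\dot s\mathbf v+r,\qquad \|r\|\le(h|\mathbf v_n|)^{1-}+\delta_n^2h^{-1-}\le n^{-1/2-\kappa/2+}.$$

Also $K\le n^{1/2-5\kappa}$ and $\|\sqrt f-s\|\le n^{-1/2+2\kappa+}$. Therefore $\|\Psi\sqrt f-\Psi s\|\le n^{-3\kappa+}$, and

$$\int\Psi f=Dv_i+2\langle\Psi s,r\rangle+\int\Psi(\sqrt f-s)^2=Dv_i+O_P\big((1+\sqrt U)\,n^{-1/2-\kappa/3}\big).\tag{8}$$

We have $D^2\le U\lambda(h)$. Both $|\mathbf v_n|/\delta_n$ and $n_1^{-1/2}/\delta_n$ are at most $n^{-3\kappa/2+}$. Chebyshev's inequality, with $\Psi^4\le K^2\Psi^2$, now gives

$$|\hat D-D|+|\hat U-U|\le(1+\sqrt U)\,n^{-\kappa}\tag{9}$$

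with probability tending to one, simultaneously for the finitely many candidates.

*Step 3: selection.* The grid contains some $h'=n^{-b'}$ with $b-7\kappa\le b'\le b-2\kappa$. For this candidate,

$$\|\Psi s-2\partial_is\|\le K\|s-\hat s\|+\|\Psi\hat s-2\partial_i\hat s\|+2\|\partial_i\hat s-\partial_is\|.$$

The first and third terms tend to zero by (7) and Lemma III.1(b). By Lemma III.1(a), the square of the second is at most $C_kK^{2-k}h'^{-k}=C_kK^2n^{-k\kappa}$. This tends to zero for large $k$. Thus

$$2D-U=\lambda(h')-\|\Psi s-2\partial_is\|^2=\lambda(h')-o_P(1).$$

By Lemmas III.1(b) and III.2(c), $\lambda(h')$ is asymptotic to $\beta(h')$ or $\alpha(h')$ of the fixed generator $g$, according to the type of coordinate.

The selected candidate therefore has $2\hat D-\hat U\ge\lambda(h')-o_P(1)>0$. Together with (9) and $D^2\le U\lambda(h)$, this forces $U\le n^{0+}$. Applying (9) again gives $2D-U\ge\lambda(h')-o_P(1)$. Hence $D$ is bounded away from zero and $1/U\le n^{0+}$. Since $D^2/U\ge2D-U$,

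$$\hat\lambda_i=(1+o_P(1))D^2/U,\qquad (1-o_P(1))\lambda(h')\le\hat\lambda_i\le n^{0+}.\tag{10}$$

*Step 4: joint normality.* Condition on the first two blocks. By (7)–(9),

$$\sqrt{n\hat\lambda_i}\,(\hat v_i-v_{n,i})=\sqrt{n/U}\,(\mathbb E_3\Psi-E\Psi)+o_P(1).$$

For the scale coordinate, $E|\tilde{\mathbf y}|^2=m+2m\tau_n+O(|\mathbf v_n|^2)$, and the weight tends to $\bar\iota$. Lindeberg's condition holds because $K/\sqrt{nU}\to0$ and $|\tilde{\mathbf y}|^4$ is uniformly integrable.

It remains to check the cross-covariances. If $\mathbf v_n$ were zero, the joint law of $\tilde{\mathbf y}$ and all the $\mathbf w_h$ would be invariant under simultaneous orthogonal transformations. Statistics with different $Y_i$ would then be uncorrelated, by Schur orthogonality for spherical harmonics.

Passing to the actual $\mathbf v_n$ changes this joint law by at most $|\mathbf v_n|^{1-}$ in Hellinger distance. The normalized cross-covariances of the $\Psi$'s therefore change by at most $K|\mathbf v_n|^{1-}n^{0+}\to0$. For the scale statistic, first truncate $|\tilde{\mathbf y}|^2$ at a fixed level, and then use uniform integrability. Consequently, with $\boldsymbol\Lambda=\mathrm{diag}(\hat\lambda_i)$,

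$$\sqrt n\,\boldsymbol\Lambda^{1/2}(\hat{\mathbf v}-\mathbf v_n)\to N(\mathbf 0,\mathbf I)\tag{11}$$

conditionally, in probability.

*Step 5: the parameterization.* The weights lie between a positive constant and $n^{0+}$, and the parameterization has a Lipschitz inverse. Hence $|\hat{\boldsymbol\theta}-\boldsymbol\theta_n|\le n^{-1/2+}$.

Let $\mathbf G$ be the Jacobian of $\mathbf v(\cdot)$ at $\boldsymbol\theta$ when $(\tilde{\boldsymbol\mu},\tilde{\boldsymbol\Sigma})=(\boldsymbol\mu(\boldsymbol\theta),\boldsymbol\Sigma(\boldsymbol\theta))$. The normal equations give

$$\hat{\boldsymbol\theta}-\boldsymbol\theta_n=(\mathbf G^T\boldsymbol\Lambda\mathbf G)^{-1}\mathbf G^T\boldsymbol\Lambda(\hat{\mathbf v}-\mathbf v_n)+O_P(n^{-1+\kappa}).$$

By (2) and (10), $\mathbf G^T\boldsymbol\Lambda\mathbf G\succeq(1-o_P(1))\bar{\mathbf I}(n^{-b'})$. With (11) and Assumption A, this bounds the risk by $(b/b')^a\le(1-21\kappa)^{-a}$. Choosing $\kappa$ small proves part 3.

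In E1, take $\hat p=p$, and treat the scale coordinate by S2 as well, after subtracting from $\Psi$ its known mean under $p_h$. The same argument applies with $\mathbf I$ in place of $\bar{\mathbf I}$. This completes part 1. ∎

## V. The adaptivity condition

We now ask when $\mathrm{SCRB}_n(1/2)\sim\mathrm{CRB}_n$. Suppose that $\beta(\delta)/\alpha(\delta)\to\omega\in(0,\infty]$. This is automatic when $\alpha(0)<\infty$, and it holds in both examples of Sect. II.

Let $\varsigma=\lim\iota(\delta)/\alpha(\delta)>0$. Block inversion shows that $\alpha(\delta)\mathbf I(\delta)^{-1}$ converges to

$$\mathbf C=\begin{cases}(\omega\mathbf L+\mathbf S+\varsigma\mathbf c\mathbf c^T)^{-1},&\omega<\infty,\\[2pt] \mathbf N\big[\mathbf N^T(\mathbf S+\varsigma\mathbf c\mathbf c^T)\mathbf N\big]^{-1}\mathbf N^T,&\omega=\infty.\end{cases}$$

Here the columns of $\mathbf N$ form a basis of $\ker\mathbf J[\boldsymbol\mu]=\ker\mathbf L$. If that kernel is trivial, the second expression is zero. We call $g$ a *Kotz generator* when $Q$ has a gamma distribution.

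**Proposition V.1.** *We have $\mathrm{SCRB}_n(1/2)\sim\mathrm{CRB}_n$ for every linear function of $\boldsymbol\gamma$ if and only if $g$ is a Kotz generator or*

$$[\mathbf C\mathbf c]_{\boldsymbol\gamma}=\mathbf 0.\tag{12}$$

*Proof.* Let $\nu=\lim(\iota(\delta)-\bar\iota)/\alpha(\delta)$. If $\iota(0)=\infty$, then $\nu>0$. Otherwise, the density $f$ of $\frac12\log Q$ is absolutely continuous, and $\iota(0)=\int f'^2/f$. Integration by parts gives

$$-\int(e^{2t}-m)f'(t)\,dt=2m.$$

By Cauchy–Schwarz, $\iota(0)\ge\bar\iota$. Equality holds exactly when $f'=-k(e^{2t}-m)f$ for a constant $k$, that is, when $Q$ is gamma. Thus $\nu\ge0$, with equality exactly for Kotz generators. In that case $\mathbf I(\delta)-\bar{\mathbf I}(\delta)\to\mathbf 0$, and the bounds are equivalent.

Suppose now that $\nu>0$. Write $\alpha_n,\beta_n$ for the values at $n^{-1/2}$, and put $\mathbf d=\mathbf C\boldsymbol\ell$. We use the identity

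$$\boldsymbol\ell^T\mathbf A^{-1}\boldsymbol\ell=\sup_{\mathbf w}\{2\boldsymbol\ell^T\mathbf w-\mathbf w^T\mathbf A\mathbf w\}\qquad(\mathbf A\succ\mathbf 0).\tag{13}$$

If $\mathbf d=\mathbf 0$, then $\omega=\infty$ and $\boldsymbol\ell=\mathbf L\mathbf k$ for some $\mathbf k$. Keeping only $\beta_n\mathbf L$ in (13) gives an upper bound, and taking $\mathbf w=\mathbf k/\beta_n$ gives a lower bound. They show that both quantities are asymptotic to $\mathbf k^T\mathbf L\mathbf k/\beta_n$.

If $\mathbf d\ne\mathbf 0$, then $\alpha_n\mathrm{CRB}_n\to\boldsymbol\ell^T\mathbf d>0$. Taking $\mathbf w=\mathbf d/\alpha_n$ in (13) gives

$$\liminf\alpha_n\mathrm{SCRB}_n(1/2)\ge\boldsymbol\ell^T\mathbf d+\nu(\mathbf c^T\mathbf d)^2.$$

So equivalence requires $\mathbf c^T\mathbf d=0$. Conversely, suppose that $\mathbf c^T\mathbf d=0$. Then $\boldsymbol\ell=\mathbf S\mathbf d+\mathbf L\mathbf k$ for some $\mathbf k$, with $\mathbf k=\omega\mathbf d$ when $\omega<\infty$. Maximizing the $\mathbf S$ and $\mathbf L$ terms of (13) separately gives

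$$\alpha_n\mathrm{SCRB}_n(1/2)\le\mathbf d^T\mathbf S\mathbf d+(\alpha_n/\beta_n)\,\mathbf k^T\mathbf L\mathbf k\to\boldsymbol\ell^T\mathbf d.$$

Finally, $\mathbf c^T\mathbf C\boldsymbol\ell=0$ for all admissible $\boldsymbol\ell$ is exactly (12). ∎

**Remark 1** (*Finite information*). Here $\mathbf C$ is proportional to the inverse FIM, and block inversion turns (12) into (1). The exceptional set, however, is the whole Kotz family, in agreement with [5], [6], and not only the Gaussian as stated in [1]. For example, $g(q)\propto q^2e^{-(m+4)q/(2m)}$ meets the assumptions of [1] and makes every parameterization adaptive.

**Remark 2** (*The Laplace law*). Here $\omega=\infty$, so only directions that leave the location unchanged enter (12). The model $\boldsymbol\mu=\gamma\mathbf e_1$, $\boldsymbol\Sigma=\gamma^2\mathbf I_m$, with $\gamma>0$, violates (1). It is nevertheless adaptive at the Laplace law.

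**Remark 3** (*Low-rank and complex models*). Suppose that changing $\boldsymbol\xi$ alone can rescale $\boldsymbol\Sigma$, as in the low-rank model of [1]. The corresponding direction $\mathbf d_0$ has zero $\boldsymbol\gamma$-block and satisfies $\mathbf L\mathbf d_0=\mathbf S\mathbf d_0=\mathbf 0$. Then $\mathbf C\mathbf c\propto\mathbf d_0$, so (12) holds. All our results apply to complex elliptical data through their real representation in dimension $2m$.

## VI. The exact cost of a generator that is hard to learn

The factor in (3) cannot be improved.

**Proposition VI.1.** *For every $a>0$ and $b\in[1/3,1/2)$, there is a $b$-learnable class $\mathcal F\subset\mathcal A$ with the following properties.*

1. *All its members satisfy $\alpha(\delta)\sim C_1\log^a(1/\delta)$ and $\beta(\delta)\sim C_2\log^a(1/\delta)$, with the same positive constants.*
2. *For every parameterization, every $\boldsymbol\theta$ and $\boldsymbol\ell$, and every estimator,*
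$$\sup_{g\in\mathcal F}\mathcal R_2(\hat{\boldsymbol\theta};\mathrm{SCRB}_n(b))\ge1.$$
3. *On $\mathcal F$, $\ \liminf\mathrm{SCRB}_n(b)/\mathrm{CRB}_n\ge(2b)^{-a}$. Under (12), the ratio converges to $(2b)^{-a}$.*

All members of $\mathcal F$ have asymptotically the same parametric bound. The loss therefore comes from not knowing which of them generated the data. The proof uses the following identity.

**Lemma VI.1.** *Draw $p$ from a finite set of positive smooth spherical densities with finite information, and then draw $n$ observations from $p^{\mathbf v}$. At $\mathbf v=\mathbf 0$, let $\bar p$ be the posterior mean of $p$ given $n-1$ observations. The location and shape scores of the mixture are uncorrelated and have mean zero given the radii. Their variances are $nE\beta[\bar p]$ and $nE\alpha[\bar p]$, respectively.*

*Proof.* Let $\bar p_l$ be the posterior mean given all radii except $\rho_l$. The logarithmic derivative of the mixture density $E\prod_kp(\rho_k)$ with respect to $\rho_l$ is $\bar p_l'/\bar p_l$. Location and shape changes preserve volume. Hence the score of coordinate $i$ is $\sum_l\bar\psi_{i,l}(\rho_l)Y_i(\mathbf u_l)$, where $\bar\psi_{i,l}$ is the radial score factor of $\bar p_l$.

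Under the mixture, the $\mathbf u_l$ are independent, uniform and independent of all radii. The conditional means and cross terms therefore vanish. Given the other observations, the $l$-th has density $\bar p_l$, which gives the variances. ∎

*Proof of Proposition VI.1.*

*Construction.* Level $j\ge1$ consists of $N_j=\lceil2^{j(1/b-2)}\rceil\le2^j$ adjacent intervals of length $w_j=2^{-j}j^{-2}$. Place the levels side by side, starting from $q=1$. They accumulate at a point $q_\infty<3$.

Take a nonzero $\chi\in C_c^\infty(0,1)$ orthogonal to all polynomials of degree at most two. For an interval $k$ of level $j$, with left endpoint $q_k$, put

$$\chi_k(q)=\epsilon_0\Big(\frac{j^{a-1}w_j}{N_j}\Big)^{1/2}q^{1-m/2}\,\chi\Big(\frac{q-q_k}{w_j}\Big).$$

Let $g_G$ be the Gaussian generator, and set

$$\mathcal F=\Big\{g_G+\sum_k\eta_k\chi_k:\ \eta_k=\pm1\Big\}.$$

Choose $\epsilon_0$ so small that every perturbation is at most $g_G/2$ in absolute value. By the choice of $\chi$, each member defines a probability density with $EQ=m$ and $\sigma_Q^2=2m$.

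Let $p^{[J]}$ keep only the levels up to $J$. For $k$ in level $j$,

$$\|\chi_k\|^2=2^{-j/b+o(j)},\qquad H(p,p^{[J]})\le2^{-J+o(J)}.\tag{14}$$

The logarithm of the number of such truncations is $2^{J(1/b-2)+o(J)}$.

The bumps have disjoint supports. On level $j$, as $j\to\infty$, we have $q\to q_\infty$ and $g/g_G\to1$. Consequently, for any finitely supported coefficients $\eta_k\in[-1,1]$,

$$\sqrt{\beta[p]}=\Big(\sum_j(C_\beta+o_j(1))\frac{j^{a-1}}{N_j}\sum_{k\in\text{level }j}\eta_k^2\Big)^{1/2}+O(1).\tag{15}$$

Here $C_\beta>0$, and the error terms are uniform in the coefficients. The same holds for $\alpha[p]$, with a constant $C_\alpha>0$. Appendix A.5 deduces part 1 from (14) and (15). Lemma II.1(b) then shows that $\mathcal F$ is $b$-learnable.

*The lower bound.* Give the signs independent uniform priors. By part 1, we may use one common matrix $\mathbf J_n$, asymptotically equivalent to $\bar{\mathbf I}(n^{-b})$ for all $g\in\mathcal F$. Use the path (4)–(5), with $\phi_0(q)=q$ on $[1,3]$. Then $E\{\phi_0\}$, $E\{Q\phi\}$ and $E\{\phi^2\}$ do not depend on the signs. By (14), discarding the levels above $\log_2n$ changes the sample law by $o(1)$ in total variation.

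At each point of the path, the posterior mean in Lemma VI.1 has generator

$$(1+\zeta\phi)\Big(g_G+\sum_k\bar\eta_k\chi_k\Big),$$

where $\bar\eta_k$ is the posterior mean of $\eta_k$. Revealing all the other signs can only increase $E\bar\eta_k^2$. Given those signs, let $f_\pm$ be the densities of $n-1$ observations when $\eta_k=\pm1$. Then

$$E\bar\eta_k^2\le E\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le EH^2(f_+,f_-)\le Cn\|\chi_k\|^2.$$

By (14) and (15),

$$E\beta[\bar p]\le(1+o(1))\,C_\beta\sum_jj^{a-1}\min\{1,n2^{-j/b+o(j)}\}\sim\frac{C_\beta}{a}(b\log_2n)^a.$$

By Appendix A.5, the right side is asymptotic to $\beta(n^{-b})$. The same argument applies to $\alpha$.

The score of the tilt in the mixture depends only on the radii. By Lemma VI.1, it is orthogonal to the location and shape scores. By Jensen's inequality, its variance is at most the variance with known signs. Thus (6) holds as an upper bound, with $(1+o(1))\beta(n^{-b})$ and $(1+o(1))\alpha(n^{-b})$ as the first two coefficients.

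Fix $\epsilon>0$. For suitable $\phi$ and $R$, Sect. IV-A shows that the truncated risk, averaged over $z$ and the signs, is eventually at least $1-\epsilon$. The risk is bounded. Hence the reverse Fatou lemma gives one fixed sign sequence whose $z$-averaged risk has upper limit at least $1-\epsilon$. For each $n$, choose $z_n$ at which the risk is at least this average. This is a local sequence, and part 2 follows.

*The ratio.* Since $\iota(\delta)\to\infty$,

$$\bar{\mathbf I}(n^{-b})\preceq(1+o(1))(2b)^a\,\mathbf I(n^{-1/2}).$$

This gives the inequality in part 3. Under (12), Proposition V.1 and (3) give the reverse inequality. ∎

## VII. Conclusion

Finite Fisher information is not necessary for adaptivity in elliptical models. The criterion of [1], in the form (12), remains valid when the information diverges with index zero, or when the generator can be learned at a nearly parametric rate. Otherwise, a further loss of up to $(2b)^{-a}$ can occur. For information of order $\log(1/\delta)$, the worst case is a 50% increase in asymptotic variance.

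Proposition VI.1 establishes the worst case among $b$-learnable classes, and a particular class may cost less. Generators whose information diverges polynomially, such as the uniform law on an ellipsoid, are not covered.

## Appendix: Proofs of the technical results

### A.1. Proof of Lemma III.1

Let $\mathbf w\sim p_h$. Differentiating the Gaussian density of $\mathbf Z$ shows that each entry of $\nabla^lp_h/p_h$ is $h^{-l}$ times the conditional expectation, given $\mathbf w$, of $e^{-lhZ}$ times a Hermite polynomial in $\mathbf Z$. By Jensen's inequality, its $L_k(p_h)$ norm is at most $C_{k,l}h^{-l}$.

Next, $p_h(\mathbf w)$ is proportional to $e^{-mt}f_h(t)$, where $t=\log|\mathbf w|$ and $f_h$ is the density of $\log|\mathbf y+h\mathbf Z|+hZ$. The chain rule gives

$$|\mathbf w|^l\,|\nabla^lp_h|/p_h\le C_l\sum_{i\le l}|f_h^{(i)}|/f_h.$$

Since $f_h$ is a Gaussian convolution, the right side obeys the same $L_k$ bound. The case $l=1$ gives the claim about the $\psi_i$.

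For $|\mathbf v|\le1$, all $\mathbf v$-derivatives of $\mathbf w=T_{\mathbf v}^{-1}\mathbf x$ are affine in $\mathbf w$, with bounded coefficients. Hence

$$|\partial_{\mathbf v}^j(p_h)^{\mathbf v}|/(p_h)^{\mathbf v}\le C_j\sum_{l\le j}(1+|\mathbf w|^l)\,|\nabla^lp_h(\mathbf w)|/p_h(\mathbf w).$$

The chain rule for the square root and Hölder's inequality now yield

$$\|\partial_{\mathbf v}^js_h^{\mathbf v}\|\le C_jh^{-j}\qquad\text{for every }j.\tag{16}$$

With Taylor's formula, this proves smoothness into $L_2$.

We also need an interpolation bound of Landau–Kolmogorov type. Let $F$ be a smooth Hilbert-valued map on the unit ball, with $\|F\|\le\epsilon\le2$ and $\|\partial^jF\|\le C_j$ for all $j$. Then

$$\|\partial F\|+\|\partial^2F\|\le\epsilon^{1-}\qquad\text{on the ball of radius }1/2.\tag{17}$$

Indeed, on a ball of radius $\epsilon^{1/j}/4$, the Taylor polynomial of degree $j-1$ is bounded by $C_j'\epsilon$. By equivalence of norms on polynomials, its coefficients of order $i$ are at most $C_j''\epsilon^{1-i/j}$. Since $j$ is arbitrary, (17) follows.

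Apply (17) to $F(\mathbf v)=\hat s_h^{h\mathbf v}-s_h^{h\mathbf v}$. Its norm is at most $H(\hat p,p)$, and its derivatives are bounded by (16). This proves (b). ∎

### A.2. Proof of Lemma III.2

(a) Assumption A gives the first bound for translations and dilations. On a fixed ray $\mathbf u$, define $\tau$ by $e^{-\tau}=|e^{-\mathbf M}\mathbf u|$. Then $|\tau|\le C|\mathbf v|$, and on that ray

$$\sqrt{p^{(\mathbf 0,\mathbf M)}}=e^{(m\tau-\mathrm{tr}\mathbf M)/2}\sqrt{p^{(\mathbf 0,\tau\mathbf I_m)}}.$$

Integrating over rays and using the triangle inequality proves the first bound. It extends to all $\mathbf v$, because $H\le\sqrt2$.

Given the noise, the smoothing map is $T_{(he^{hZ}\mathbf Z,\,hZ\mathbf I_m)}$. Convexity of $H^2$ gives the second bound.

The two compositions of this map with $T_{\mathbf v}$ have the same linear part $e^{hZ}e^{\mathbf M}$. Their translations differ by

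$$(e^{hZ}-1)\mathbf t+he^{hZ}(\mathbf I_m-e^{\mathbf M})\mathbf Z.$$

After the linear part is undone, this difference has norm at most $Ch|\mathbf v|(|Z|e^{|Z|}+|\mathbf Z|)$. Convexity gives the third bound.

(b) Apply (17) to $F(\mathbf v)=s_h^{h\mathbf v}-s_h$. Its norm is at most $H(p^{h\mathbf v},p)+2H(p_h,p)\le h^{1-}$.

(c) Let $\mathbf v$ be $(\mathbf e_1,\mathbf 0)$ or $(\mathbf 0,\mathbf I_m)$, and fix $0<\eta<1$. The maps $T_{\delta\mathbf v}$ form a group, so $\|s_h^{\delta\mathbf v}-s_h\|\le\delta\|\dot s_h\mathbf v\|$. With $\delta=h^{1-\eta}$, part (a) gives

$$H(p^{\delta\mathbf v},p)/\delta\le\|\dot s_h\mathbf v\|+o(1).$$

With $\delta=h^{1+\eta}$, parts (a) and (b) give

$$\|\dot s_h\mathbf v\|\le H((p^{\delta\mathbf v})_h,p_h)/\delta+o(1)\le H(p^{\delta\mathbf v},p)/\delta+o(1).$$

Now use Assumption A and let $\eta\to0$.

Finally, $\sqrt{1+\zeta\phi}$ equals $1+O(|\zeta|)$ and changes by $O(|\mathbf v|)$ under $T_{\mathbf v}$, uniformly. So the first bound in (a) holds uniformly for $g_\zeta$, and the rest of (a) and (b) follows from that bound alone. The distance bound follows because $\tau(\zeta)=O(|\zeta|)$. ∎

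### A.3. Proof of Lemma II.1

Standardize the second half of the sample with the mean and covariance of the first. By Lemma III.2(a), its conditional density is within $n^{-1/2+}$ of $p$.

(a) Form a histogram of the log-radii, with cells of width $w\asymp n^{-1/3}$ on $[-\log^2n,\log^2n]$ and two tail cells carrying fixed shapes. Take $\hat p$ to be the corresponding spherical density. The expected squared Hellinger distance between a histogram with $N$ cells and its mean is at most $CN/n=n^{-2/3+o(1)}$.

Let $f$ be the density of $\log|\mathbf y|$. Replacing $f$ by its average on a cell costs, in squared Hellinger distance, at most twice the squared $L_2$ distance from $\sqrt f$ to its own cell average. The total cost over the bounded cells is therefore at most

$$C\sup_{|\tau|\le w}\|\sqrt f(\cdot+\tau)-\sqrt f\|^2\le w^{2-}.$$

The right tail is negligible because $EQ=m$. For the left tail, consider $\lceil r^{-1/2}\rceil$ disjoint balls of radius $r$, centered within $C\sqrt r$ of the origin. One of them has mass at most $\sqrt r$. Lemma III.2(a) then gives

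$$P(|\mathbf y|\le r)^{1/2}\le r^{1/4}+r^{1/2-}.$$

So the left tail is negligible as well.

(b), (c) We use Birgé's selection theorem [17]. Given $N$ candidate densities and $n$ independent observations from any density $f$, one can select a candidate $\hat p$ such that

$$EH^2(\hat p,f)\le C\Big(\min_kH^2(p_k,f)+\frac{1+\log N}{n}\Big).$$

For (b), apply it to a net of radius $n^{-1/(2+\Delta)}$. For (c), apply it to the first $\lceil\log n\rceil$ estimators, computed on the first half of the sample. ∎

### A.4. The two examples

For the Laplace law, $p(\mathbf y)\propto\rho^{1-m/2}K_{m/2-1}(\sqrt2\rho)$, where $K_{m/2-1}$ is a modified Bessel function. For $m\ge3$, $\sqrt p$ and its first two derivatives behave near zero like a multiple of $\rho^{1-m/2}$ and its derivatives. The function $\rho p'/p$ is bounded near zero and grows linearly at infinity, so $\iota(0)<\infty$.

For the Epanechnikov law, $\sqrt p$ behaves in the same way like the square root of the distance to the boundary sphere.

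In both cases, a $C\delta$-neighborhood of the singular set has probability $O(\delta^2)$. Outside it, the squared second derivatives of $\sqrt p$ integrate to $O(\delta^{-2})$. The squared first derivative in each divergent direction integrates to a positive multiple of $(1+o(1))\log(1/\delta)$. Taylor's formula gives the stated asymptotics. ∎

### A.5. Proof of part 1 of Proposition VI.1

Let $\mathbf v=(\mathbf e_1,\mathbf 0)$, and fix $0<\eta<1$. By (15), $\beta[p^{[J]}]\sim C_\beta J^a/a$, uniformly in the signs.

For $J=\lceil(1+\eta)\log_2(1/\delta)\rceil$, (14) gives $H(p,p^{[J]})=o(\delta)$. Hence

$$\sqrt{\beta(\delta)}\le\sqrt{\beta[p^{[J]}]}+o(1).$$

For $J=\lfloor(1-\eta)\log_2(1/\delta)\rfloor$, restrict the Hellinger integral to the shell occupied by the levels below $J$. Since $w_J\gg\delta$, both $p$ and $p^{\delta\mathbf v}$ agree there with their truncated versions. Direct differentiation gives

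$$\big\|\partial_{\mathbf v}^2\sqrt{p^{[J]}}\big\|\le2^{J+o(J)}=o(1/\delta).$$

Taylor's formula, and the calculation behind (15) restricted to this shell, yield $\beta(\delta)\ge(1+o(1))C_\beta J^a/a$.

Letting $\eta\to0$ gives $\beta(\delta)\sim(C_\beta/a)\log_2^a(1/\delta)$. The same argument with $\mathbf v=(\mathbf 0,\mathbf I_m)$ gives $\alpha(\delta)\sim(C_\alpha/a)\log_2^a(1/\delta)$. ∎
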